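# The Worst-Case Convergence Time of MM Algorithms for Ranking Scores Is Determined by the Arithmetic of the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking scores are often computed from paired comparisons as the maximum a posteriori (MAP) estimate of a Bradley–Terry model with a Gamma$(\alpha,\beta)$ prior. Vojnovic, Yun and Zhou proved linear convergence of the classic MM algorithm for this problem, and of an accelerated version that rescales every iterate. Their bounds contain a factor $e^{3\omega}$, where $\omega$ bounds the absolute log-scores and is treated as a constant.

We determine how far these guarantees can be improved, with matching upper and lower bounds for both algorithms. The factor $e^{3\omega}$ can be reduced to $e^{\omega/2}$, up to logarithmic terms. For rational $\alpha$ the exponent $1/2$ is optimal, even on bounded-degree expanders. With no assumption on $\omega$, the worst-case number of iterations on $m$ comparisons depends on how well $\alpha$ is approximated by rationals. For every rational $\alpha>1$ it is $\exp(\zeta\sqrt{m/(\alpha-1)}+O(\log m))$, with an explicit constant $\zeta=0.5632\ldots$. For irrational $\alpha>1$, its growth exponent in $m$ equals the irrationality exponent of $\alpha$. In particular, it is $m^{2+o(1)}$ for almost every $\alpha$ and for every algebraic irrational $\alpha$.

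## 1. Introduction

The Bradley–Terry model turns the outcomes of paired comparisons into scores for players, products or learning algorithms. On sparse data the maximum likelihood estimate often fails to exist, and a common remedy is to give the scores independent Gamma priors. The MAP estimate then exists for all data and can be computed by a simple minorize–maximize (MM) iteration.

Since the prior is meant to make the method applicable to all data, it is natural to ask for a convergence guarantee that also applies to all data. This paper finds the best such guarantee for the classic and the accelerated MM algorithm.

**Related work.** The iteration goes back to Zermelo (1929). Hunter (2004) analyzed it as an MM algorithm, and Caron and Doucet (2012) introduced the version with a Gamma prior.

The closest work is Vojnovic, Yun and Zhou (2019), which we call VYZ. Let $d(\mathbf M)$ be the largest number of comparisons of an item, and let $a(\mathbf M)$ be the algebraic connectivity of the comparison graph. VYZ bound the convergence time of the classic algorithm by $O((1+d(\mathbf M)/\beta)\log(1/\epsilon))$. They also introduce the accelerated algorithm, for which $\beta$ can be replaced by $\max\{\beta,a(\mathbf M)\}$. These bounds assume that the log-scores lie in $[-\omega,\omega]$. For fixed $d(\mathbf M)$, $a(\mathbf M)$ and $\beta$, their constants grow as $e^{3\omega}$ (VYZ, Corollaries 3.4 and 4.2). Tightness is shown on two items, with $\omega$ bounded.

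Later work has concentrated on maximum likelihood estimation and matrix scaling. Qu et al. (2023) relate Zermelo's iteration to Sinkhorn's algorithm and obtain global and asymptotic linear rates. Han, Lu and Xu (2026) compute local rates for a family of Zermelo-type iterations. Slow instances for Sinkhorn's algorithm have been known since Kalantari and Khachiyan (1993). He (2026) proves that, for doubly stochastic scaling, the spectral gap at the solution controls the whole Sinkhorn trajectory. We use the analogue of his arithmetic–harmonic mean inequalities as a tool. Our question is how small the gap can be when the input consists of comparison counts and a Gamma prior.

Partial sums of marginals appear in the sublinear Sinkhorn bounds of Kalantari et al. (2008) and Wang (2026). There the smallest *nonzero* difference of partial sums bounds the size of the solution, so integer marginals are favorable. In our setting exact coincidences are the obstacle, as they are for degeneracy in the transportation problem (Dantzig 1963). We also use the spectral profile method of Goel, Montenegro and Tetali (2006) and a cut argument of the type introduced by Nash-Williams (1959). Our extremal bound on the scores answers a question similar to one studied by Shah (2024) for Elo ratings.

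**Summary of our contributions.** All results hold for both algorithms, started at the prior mode. Let $T$ be the number of iterations needed to get every log-score within $1/4$ of its MAP value. Let $T_\alpha(m)$ be the largest value of $T$ on data with at most $m$ comparisons.

First, we prove that
$$T=O\big(d(\mathbf M)^{3/2}\,e^{\omega/2}\,(\omega+\log^2 m)\big).$$
For every rational $\alpha$ we construct data with $d(\mathbf M)=O(1)$, $a(\mathbf M)=\Omega(1)$ and $T=\Omega(e^{\omega/2})$. On these data both ratios in the bounds of VYZ are bounded, yet $T$ exceeds any prescribed power of the number of items.

Second, let $\sigma=3.5911\ldots$ solve $\sigma\log\sigma=\sigma+1$, and put $\zeta=\sqrt{\sigma+1/2}\,/\sigma=0.5632\ldots$. For every rational $\alpha>1$,
$$T_\alpha(m)=\exp\left(\zeta\sqrt{\frac{m}{\alpha-1}}+O(\log m)\right).$$

Third, for every irrational $\alpha>1$ with irrationality exponent $\mu(\alpha)$,
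$$\limsup_{m\to\infty}\frac{\log T_\alpha(m)}{\log m}=\mu(\alpha).$$

The same exponents hold when convergence is measured by the objective value, as in VYZ.

**Organization of the paper.** Section 2 sets up the problem. Section 3 gives two general theorems and the upper bounds, and Section 4 gives the matching lower bounds. Section 5 discusses consequences. All proofs are in Section 6.

## 2. Problem formulation

There are $n$ items, and item $i$ has beaten item $j$ in $d_{ij}\in\{0,1,2,\dots\}$ comparisons. Let $m_{ij}=d_{ij}+d_{ji}$, $\mathbf M=(m_{ij})$ and $m=\sum_{i<j}m_{ij}\ge2$. Every item takes part in some comparison, so $n\le 2m$. We write $d(\mathbf M)=\max_i\sum_jm_{ij}$, and $a(\mathbf M)$ for the second smallest eigenvalue of the Laplacian of $\mathbf M$.

**MAP estimation.** Item $i$ has score $\theta_i=e^{w_i}$ and beats $j$ with probability $\theta_i/(\theta_i+\theta_j)$. The scores have independent Gamma priors with shape $\alpha>1$ and rate $\beta>0$. Put
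$$\kappa=\alpha-1,\qquad W_i=\kappa+\sum_jd_{ij},\qquad N=\sum_iW_i=m+\kappa n.$$
The MAP estimate $w^*$ is the unique minimizer of the strictly convex, coercive function
$$f(w)=\sum_{i\ne j}d_{ij}\log(1+e^{w_j-w_i})+\sum_i(\beta e^{w_i}-\kappa w_i).$$

**MM algorithms.** Define
$$F_i(\theta)=\frac{W_i}{\beta+\sum_j m_{ij}/(\theta_i+\theta_j)}.$$
The *classic* algorithm sets $\theta^{t+1}=F(\theta^t)$. The *accelerated* algorithm (VYZ, Algorithm 1) rescales $F(\theta^t)$ to have sum $\kappa n/\beta$. Both start at the prior mode $\theta^0=(\kappa/\beta)\mathbf 1$.

The sequence $\beta\theta^t$ and the vector $\beta\theta^*$ do not depend on $\beta$. We therefore take $\beta=\kappa$ and $w^0=0$, as in the experiments of VYZ. We write
$$\omega=\|w^*\|_\infty,\qquad L=\max_iw_i^*-\min_iw_i^*.$$

**Convergence time.** Let $T(\epsilon)$ be the first $t$ with $\|w^t-w^*\|_\infty\le\epsilon$, where $0<\epsilon\le1/4$, and let $T=T(1/4)$. Statements apply to each of the two algorithms unless one is named. Implied constants may depend on $\alpha$ and on exponents declared fixed.

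**Background on Diophantine approximation.** Let $\|x\|_{\mathbb Z}$ be the distance from $x$ to the nearest integer. The *irrationality exponent* of an irrational $\alpha$ is
$$\mu(\alpha)=\sup\{\nu:\ \|k\alpha\|_{\mathbb Z}\le k^{1-\nu}\text{ for infinitely many integers }k\ge1\}.$$
By Dirichlet's theorem, for every integer $Q\ge1$ there is $1\le q\le Q$ with $\|q\alpha\|_{\mathbb Z}\le1/Q$. The exponent takes every value in $[2,\infty]$. It equals $2$ for almost every $\alpha$ and, by Roth's theorem, for every algebraic irrational $\alpha$ (see Bugeaud 2004).

**Curvature at the estimate.** Put
$$p_{ij}=\frac{\theta_i^*}{\theta^*_i+\theta^*_j},\qquad g_i=\kappa\theta_i^*,\qquad c_{ij}=m_{ij}p_{ij}p_{ji}.$$
The quadratic form of $\nabla^2f(w^*)$ is
$$\mathcal E(\phi)=\sum_{i<j}c_{ij}(\phi_i-\phi_j)^2+\sum_ig_i\phi_i^2.$$
For a set $S$ of items, let $c(S)=\mathcal E(\mathbf 1_S)$, and let $W(S)$, $g(S)$, $\theta^*(S)$ denote sums over $S$. With $\|\phi\|_W^2=\sum_iW_i\phi_i^2$, define for real $k\ge1$
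$$\Lambda(k)=\max\big\{\|\phi\|_W^2/\mathcal E(\phi):\ \phi\ne0\text{ has at most }k\text{ nonzero entries}\big\}.$$

**Lemma 2.1.**

(a) We have $W_i=g_i+\sum_jm_{ij}p_{ij}$ for all $i$, and every set $S$ satisfies the balance equation
$$\kappa|S|=g(S)+\sum_{i\in S,\,j\notin S}(d_{ji}p_{ij}-d_{ij}p_{ji}).\tag{2.1}$$
In particular, $\sum_i\theta_i^*=n$ and $\omega\le L\le2\omega$.

(b) The sequence $f(w^t)$ is nonincreasing and lies in $[0,N]$. Each of $\|w^t\|_1$, $\|w^*\|_1$ and $L$ is at most $N/\kappa$.

(c) Consecutive distinct values among the $\theta_i^*$ have ratio at most $N/\kappa$.

## 3. Convergence rates

### 3.1 General convergence theorems

The first theorem uses the fact that only few coordinates can have a large error. The early iterations therefore depend only on the curvature of small sets.

**Theorem 3.1 (upper bound).** Let $s_j=(5/6)^jL$. Then
$$T(\epsilon)\le4\sum_{j\ge0:\ s_j>\epsilon}\Lambda\!\left(\frac{12N}{\kappa s_j}\right)\left(s_j+\log\frac{4N}{\kappa}\right).$$

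The second theorem shows that a single set of small curvature delays the trajectory from the prior mode.

**Theorem 3.2 (lower bound).** Let $h=-\frac1N\sum_iW_iw_i^*$. For every nonempty set $S$,
$$T\ge\frac{W(S)}{\max_i\theta_i^*}\left(\frac{e^{-3/2-\max\{h,0\}}}{c(S)}-\frac1\kappa\right).$$
For the classic algorithm, $h$ may be replaced by $0$.

### 3.2 Dependence on the range of the scores

The prior alone gives curvature $\kappa e^{-\omega}$. Together with the likelihood it always gives order $e^{-\omega/2}$.

**Lemma 3.1.** For every vector $\phi$,
$$\kappa\sum_i\phi_i^2\le\Big(1+\sqrt{d(\mathbf M)/\kappa}\;e^{\omega/2}\Big)\,\mathcal E(\phi).$$

Since $W_i\le\kappa+d(\mathbf M)$, we get $\Lambda(n)=O(d(\mathbf M)^{3/2}e^{\omega/2})$. The sum in Theorem 3.1 has $O(\log(m/\epsilon))$ terms, and $\sum_js_j\le12\omega$. This gives the following bound.

**Corollary 3.1.** For every $\alpha>1$,
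$$T(\epsilon)=O\Big(d(\mathbf M)^{3/2}e^{\omega/2}\big(\omega+\log m\,\log(m/\epsilon)\big)\Big).$$

We next bound the range that $m$ comparisons can produce.

**Lemma 3.2.** We have $\omega\le2\zeta\sqrt{m/\kappa}+\log m+O(1)$.

**Corollary 3.2.** For every $\alpha>1$,
$$T(\epsilon)\le\exp\big(\zeta\sqrt{m/\kappa}+O(\log m)\big)\log(1/\epsilon).$$

### 3.3 Dependence on the shape parameter

If $c(S)$ is small, then $g(S)$ is small and every comparison leaving $S$ has a fitted probability near $0$ or $1$. The right side of (2.1) is then near an integer, so $|S|\alpha$ must be as well. This yields a curvature bound that is free of $\omega$.

**Lemma 3.3.** Every set $S$ satisfies $c(S)\ge\frac12\big\||S|\alpha\big\|_{\mathbb Z}$. If $k\le n$ is an integer and $\delta_k=\min_{1\le j\le k}\|j\alpha\|_{\mathbb Z}>0$, then
$$\Lambda(k)\le\frac{4N(1+\log k)}{\delta_k}.$$

**Corollary 3.3.** Suppose that $\nu\ge2$, $\gamma>0$, and $\|k\alpha\|_{\mathbb Z}\ge\gamma k^{1-\nu}$ for $1\le k\le n$. Then
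$$T(\epsilon)=O\big(\gamma^{-1}m^2n^{\nu-2}\log^2m\,\log(m/\epsilon)\big).$$
The implied constant depends only on upper bounds for $\kappa$ and $1/\kappa$.

## 4. Tightness of the rates of convergence

### 4.1 A simple illustrative example

Take $\alpha=2$. Suppose that item $o$ has played once, losing to a very weak item $v$. The balance equation gives $\theta_o^*=\theta_v^*/(\theta_o^*+\theta_v^*)$, so $\theta_o^*\le\sqrt{\theta_v^*}$. The classic update satisfies
$$\frac1{\theta_o^{t+1}}=1+\frac1{\theta_o^t+\theta_v^t}\le1+\frac1{\theta^t_o}.$$
It therefore needs $\Omega(1/\sqrt{\theta_v^*})$ iterations. The prior acts as exactly one win, and this cancels the one loss over a long range of values of $w_o$.

For general $\alpha$, we arrange the same cancellation for a group of items. A *trap of size $q$ attached to $v$* is a set $S$ of $q$ items, with $v\notin S$, whose only comparisons are the following:

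- A center $o\in S$ beats each other member of $S$ exactly $r$ times, where $r\ge2\kappa$.
- Item $v$ beats $o$ exactly $\ell$ times, where $\ell\ge1$ is an integer nearest to $\kappa q$.

**Lemma 4.1.** A trap satisfies $c(S)\le3\|q\alpha\|_{\mathbb Z}+2\sqrt{\kappa\ell q\,\theta_v^*}$, whatever the remaining data.

The three constructions below differ in how they make $v$ weak.

### 4.2 Rational shape parameters

**Theorem 4.1.** Fix a rational $\alpha>1$ and any $\nu\ge1$. There are data sets with $n\to\infty$, $d(\mathbf M)=O(1)$ and $a(\mathbf M)=\Omega(1)$ for which
$$T=\Omega(e^{\omega/2})\qquad\text{and}\qquad e^{\omega/2}=\Omega(n^\nu).$$

On these data Corollary 3.1 gives $T=O(\omega^2e^{\omega/2})$, so its exponent $1/2$ is optimal.

**Theorem 4.2.** For every rational $\alpha>1$,
$$\log T_\alpha(m)=\zeta\sqrt{m/(\alpha-1)}+O(\log m).$$

The denominator of $\alpha$ affects only the error term.

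### 4.3 Irrational shape parameters

**Theorem 4.3.** For every irrational $\alpha>1$, we have $T_\alpha(m)=\Omega(m^2/\log^6m)$ as $m\to\infty$, and
$$\limsup_{m\to\infty}\frac{\log T_\alpha(m)}{\log m}=\mu(\alpha).$$
In particular, $T_\alpha(m)=m^{2+o(1)}$ whenever $\mu(\alpha)=2$.

### 4.4 Convergence of the objective value

Let $T^f(\epsilon)$ be the first $t$ with $f(w^t)-f(w^*)\le\epsilon$. The bounds of VYZ concern the constant
$$C^f=\sup_{0<\epsilon\le1/e}\frac{T^f(\epsilon)}{\log(1/\epsilon)}.$$

**Lemma 4.2.** We have $T^f(\epsilon)\le T\big(\min\{1/4,\sqrt{\epsilon/N}\}\big)$ and $C^f=\Omega\big(T/(\omega+\log m)\big)$.

By the first inequality, Corollaries 3.1–3.3 also hold for $T^f(\epsilon)$. In the constructions for Theorems 4.1, 4.2 and 4.3, the quantity $\omega+\log m$ is $O(\omega)$, $O(\sqrt m)$ and $O(\log^2m)$, respectively. Hence all three theorems hold for $C^f$ in place of $T$. The only changes are that the lower bound $e^{\omega/2}$ becomes $e^{\omega/2}/\omega$ and that $\log^6m$ becomes $\log^8m$.

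## 5. Further discussion

For fixed $\alpha$, either MM algorithm has polynomial worst-case convergence time if and only if $\alpha$ is irrational and not a Liouville number. The rescaling of VYZ removes slow convergence in the direction $\mathbf 1$. The slow direction of a trap is $\mathbf 1_S$, and rescaling changes none of the worst-case exponents.

For fixed data, the iterates and the estimate are continuous in $\alpha$. The arithmetic enters because the worst data set changes with $\alpha$.

Corollary 3.3 involves only the first $n$ multiples of $\alpha$, so it also applies to parameters stored with finite precision. The golden ratio satisfies $\|k\alpha\|_{\mathbb Z}\ge1/(3k)$. Every number within $1/(6n^2)$ of it therefore satisfies the corollary with $\nu=2$ and $\gamma=1/6$.

Alternatively, choose a prime $p\in(n,2n]$ and round any given $\alpha$ up to a non-integer multiple of $1/p$. The corollary then applies with $\nu=2$ and $\gamma=1/(2n)$. Thus changing the prior's shape by less than $2/n$ guarantees convergence to the new MAP estimate in $O(m^2n\log^2m\log(m/\epsilon))$ iterations.

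Our lower bounds concern these two algorithms on worst-case paired comparisons. They do not restrict other optimization methods or describe typical data. None of the hard instances has a maximum likelihood estimate, so they belong to the class of data for which a prior is needed.

## 6. Proofs

Inequalities between vectors, reciprocals, logarithms and positive parts are taken coordinatewise.

### 6.1 Proof of Lemma 2.1

We have $\nabla_if(w)=\widehat W_i-W_i$, where
$$\widehat W_i=\kappa\theta_i+\sum_jm_{ij}\frac{\theta_i}{\theta_i+\theta_j}.$$

(a) The first identity is $\nabla f(w^*)=0$. Sum it over $S$ and use $m_{ij}p_{ij}-d_{ij}=d_{ji}p_{ij}-d_{ij}p_{ji}$, which is antisymmetric in $i,j$. This gives (2.1). Taking $S$ to be all items gives $\sum_i\theta^*_i=n$, so $\min_i w_i^*\le0\le\max_i w_i^*$.

(b) The inequality $\log y\le y-1$ gives the usual MM bound
$$f(w+z)\le f(w)+\sum_i\big(\widehat W_i(e^{z_i}-1)-W_iz_i\big).\tag{6.1}$$
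The classic step $z_i=\log(W_i/\widehat W_i)$ minimizes the right side. The rescaling minimizes $f$ along the direction $\mathbf 1$. Hence neither increases $f$. Finally, $f(0)=m\log2+\kappa n\le N$, and $f(w)\ge\kappa\sum_i(e^{w_i}-w_i)\ge\kappa\|w\|_1$.

(c) Let $y<y'$ be consecutive values, and let $S=\{i:\theta_i^*\le y\}$. By (2.1), $\kappa|S|\le\kappa|S|y+my/y'$. Since $y'\le n$, dividing by $|S|$ gives $\kappa\le(\kappa n+m)y/y'$. ∎

### 6.2 A common form of the two algorithms

Put $\vartheta^0=\mathbf 1$ and $\vartheta^{t+1}=Z_tF(\theta^t)$. Here $Z_t=1$ for the classic algorithm and $Z_t=\frac1n\sum_i\vartheta_i^t$ for the accelerated one. In both cases $\theta^t=\vartheta^t/Z_t$.

Let $x_i^t=\vartheta_i^t/\theta_i^*$. Then $w^t-w^*=\log(x^t/Z_t)$, and
$$\frac{W_i}{x_i^{t+1}}=\frac{g_i}{Z_t}+\sum_j\frac{m_{ij}p_{ij}}{p_{ij}x_i^t+p_{ji}x_j^t}.$$
By Lemma 2.1(a), $x_i^{t+1}$ is a weighted harmonic mean of $Z_t$ and the numbers $p_{ij}x_i^t+p_{ji}x_j^t$.

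Let $I_t=[A_t,B_t]$ be the smallest interval containing $\log Z_t$ and all $\log x_i^t$. The number $Z_t$ is either constant or a weighted mean of the $x_i^t$. Hence
$$I_{t+1}\subseteq I_t,\qquad I_0=[-\max_i w_i^*,\,-\min_i w_i^*],$$
$$\|w^t-w^*\|_\infty\le B_t-A_t\le2\|w^t-w^*\|_\infty.$$

Define $b_i=g_i/W_i$ and
$$(J\phi)_i=\frac1{W_i}\sum_jm_{ij}p_{ij}(p_{ij}\phi_i+p_{ji}\phi_j).$$
The matrix $J$ is nonnegative, and $J\mathbf 1+b=\mathbf 1$. The arithmetic–harmonic mean inequality, used as in He (2026), gives
$$x^{t+1}\le Jx^t+Z_tb,\qquad 1/x^{t+1}\le J(1/x^t)+b/Z_t.\tag{6.2}$$

The matrix $J$ is self-adjoint for the $W$-weighted inner product, and
$$\langle\phi,J\phi\rangle_W=\sum_{i<j}m_{ij}(p_{ij}\phi_i+p_{ji}\phi_j)^2=\|\phi\|_W^2-\mathcal E(\phi).$$
Its spectrum thus lies in $[0,1]$. It follows that $\Lambda\ge1$ and
$$\|J\phi\|_W^2\le\|\phi\|_W^2-\mathcal E(\phi).\tag{6.3}$$

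For the accelerated algorithm we need two more facts. First, the matrix $P=J+b\,\theta^{*\top}/n$ is stochastic and $W$-self-adjoint, so it does not increase $\|\cdot\|_W$. By (6.2) and Jensen's inequality,
$$x^{t+1}\le Px^t,\qquad1/x^{t+1}\le P(1/x^t).\tag{6.4}$$

Second, let $U_t=\sum_iW_i\log x_i^t$, so that $U_0=Nh$. At every iterate $\sum_i\widehat W_i=N$, and $U_{t+1}-U_t=\sum_iW_i\log(W_i/\widehat W_i)$. Pinsker's inequality and (6.1) give
$$\frac{\|\nabla f(w^t)\|_1^2}{2N}\le U_{t+1}-U_t\le f(w^t)-f(w^{t+1}).\tag{6.5}$$
Summing, we obtain
$$h\le U_t/N\le h+1,\qquad\text{and hence}\qquad A_t\le h+1.\tag{6.6}$$

### 6.3 Proof of Theorem 3.1

Suppose that $I_{t_0}\subseteq[A,A+s]$, where $0<s\le L$. Put
$$\Lambda=\Lambda\big(12N/(\kappa s)\big),\qquad \tau=\big\lceil\Lambda\,(s/3+\log(4N/\kappa))\big\rceil.$$
We claim that $I_{t_0+2\tau}$ has length at most $5s/6$. The theorem follows by applying the claim to $s_0,s_1,\dots$ in turn, since $2\tau\le4\Lambda(s+\log(4N/\kappa))$.

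Define
$$\phi^t=(x^t-e^{A+2s/3})_+,\qquad\psi^t=(1/x^t-e^{-A-s/3})_+.$$
Call step $t$ *low* if $\log Z_t\le A+s/2$, and *high* otherwise.

At a low step, (6.2) and $J\mathbf 1+b=\mathbf 1$ give $0\le\phi^{t+1}\le J\phi^t$. On the support of $\phi^t$ we have $w_i^t-w_i^*>s/6$. Since $\|w^t-w^*\|_1\le2N/\kappa$, this support has at most $12N/(\kappa s)$ elements. By (6.3),
$$\|\phi^{t+1}\|_W^2\le(1-1/\Lambda)\|\phi^t\|_W^2.$$
At a high step, the second inequality in (6.2) gives the same conclusion for $\psi^t$, on whose support $w_i^t-w_i^*<-s/6$.

Among the $2\tau$ steps, at least $\tau$ have the same type. For the classic algorithm all of them do. For the accelerated algorithm, (6.4) shows that neither norm ever increases.

Suppose that at least $\tau$ steps are low. Initially $\|\phi^{t_0}\|_W^2\le N(e^{A+s}-e^{A+2s/3})^2$. Since $W_i\ge\kappa$, the choice of $\tau$ gives
$$\max_i\phi_i^{t_0+2\tau}\le\tfrac12e^{-s/6}\,e^{A+2s/3}(e^{s/3}-1)\le e^{A+2s/3}(e^{s/6}-1).$$
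Thus $I_{t_0+2\tau}\subseteq[A,A+5s/6]$. If at least $\tau$ steps are high, the same calculation for $\psi$ gives $I_{t_0+2\tau}\subseteq[A+s/6,A+s]$. ∎

### 6.4 Proof of Theorem 3.2

Let $V_t=\frac1{W(S)}\sum_{i\in S}W_i/x_i^t$. Then $V_0\le\theta^*(S)\le c(S)/\kappa$. With $y=1/x^t$, the second inequality in (6.2) reads
$$W_i\big(1/x_i^{t+1}-y_i\big)\le\sum_jc_{ij}(y_j-y_i)+g_i(1/Z_t-y_i).$$
Sum over $i\in S$. Pairs inside $S$ cancel, while $y_j$ and $1/Z_t$ are at most $e^{-A_t}$. Therefore
$$V_t\le\frac{c(S)}\kappa+\frac{c(S)}{W(S)}\sum_{t'<t}e^{-A_{t'}}.\tag{6.7}$$

At time $T$ we have $V_T\ge e^{-B_T}\ge e^{-A_T-1/2}$, so
$$e^{-1/2}\le e^{A_T}c(S)\left(\frac1\kappa+\frac1{W(S)}\sum_{t<T}e^{-A_t}\right).\tag{6.8}$$
Now $e^{-A_t}\le e^{-A_0}=\max_i\theta_i^*$. For the classic algorithm $A_T\le\log Z_T=0$, and for the accelerated one $A_T\le h+1$ by (6.6). Rearranging proves the theorem. ∎

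### 6.5 Proof of Lemma 3.1

Apply (2.1) to $S=\{i\}$, multiply by $\phi_i^2$, and sum over $i$. With $Y=\sum_ig_i\phi_i^2$, this gives
$$\kappa\sum_i\phi_i^2=Y+\sum_{i\ne j}d_{ji}p_{ij}(\phi_i^2-\phi_j^2)\le Y+2\sum_{i\ne j}d_{ji}p_{ij}\,\phi_i(\phi_i-\phi_j).$$
Let $X=\sum_{i\ne j}d_{ji}p_{ij}p_{ji}(\phi_i-\phi_j)^2$, so that $X+Y=\mathcal E(\phi)$. Since $p_{ij}/p_{ji}\le e^\omega\theta_i^*$,
$$\sum_{i\ne j}d_{ji}\frac{p_{ij}}{p_{ji}}\phi_i^2\le\frac{d(\mathbf M)e^\omega}{\kappa}\,Y.$$
By Cauchy–Schwarz,
$$\kappa\sum_i\phi_i^2\le Y+2\sqrt{XY}\sqrt{d(\mathbf M)e^\omega/\kappa}.$$
The lemma follows from $2\sqrt{XY}\le X+Y$. ∎

### 6.6 Proof of Lemma 3.2

Order the items so that $w_1^*\le\dots\le w_n^*$, and put $\Delta_k=w^*_{k+1}-w^*_k$. Let $K<n$ be the number of items with $\theta_i^*\le1/m$. Then
$$w_n^*\le\log n,\qquad -w_1^*\le\log m+\sum_{k\le K}\Delta_k.$$
It remains to bound the last sum. With $\kappa'=\kappa(1-1/m)$, equation (2.1) gives
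$$\kappa'k\le\sum_{i\le k<j}d_{ji}p_{ij}\qquad(k\le K).\tag{6.9}$$

Define $\chi(\Delta)=\sigma\Delta$ for $0\le\Delta\le\log\sigma$, and $\chi(\Delta)=1+e^\Delta$ for $\Delta\ge\log\sigma$. By the definition of $\sigma$, the line is tangent to the curve at $\log\sigma$. So $\chi$ is convex and $\chi(\Delta)\le1+e^\Delta$. Since $\chi(0)=0$, it is also superadditive. Multiplying (6.9) by $\chi(\Delta_k)$ and summing,
$$\kappa'\sum_{k\le K}k\,\chi(\Delta_k)\le\sum_{i<j}d_{ji}p_{ij}\,\chi(w_j^*-w_i^*)\le m.$$

For $y>0$ let $G(y)=\max_{\Delta\ge0}\{\Delta-y\chi(\Delta)/\sigma\}$. Then $G(y)=\log(\sigma/y)-1-y/\sigma$ for $y\le1$, and $G(y)=0$ for $y\ge1$. The function $G$ is nonincreasing, and $\int_0^\infty G=1+1/(2\sigma)$. Taking $y=k/z$ for any $z>0$,
$$\sum_{k\le K}\Delta_k\le\sum_{k\le K}\left(\frac{k\chi(\Delta_k)}{\sigma z}+G(k/z)\right)\le\frac m{\kappa'\sigma z}+z\left(1+\frac1{2\sigma}\right).$$
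The minimum over $z$ is $2\zeta\sqrt{m/\kappa'}=2\zeta\sqrt{m/\kappa}+O(1)$. ∎

### 6.7 Proofs of Lemma 3.3 and Corollary 3.3

By (2.1), the number $|S|\alpha$ differs by an integer from $g(S)+\sum_{i\in S,j\notin S}m_{ij}p_{ij}$. Rounding each $p_{ij}$ to $0$ or $1$ gives
$$\big\||S|\alpha\big\|_{\mathbb Z}\le g(S)+\sum_{i\in S,\,j\notin S}m_{ij}\min\{p_{ij},p_{ji}\}\le2c(S).$$

Let $\phi$ have at most $k$ nonzero entries. Since $\mathcal E(|\phi|)\le\mathcal E(\phi)$, we may assume $\phi\ge0$. Write $\phi=\sum_{j=1}^k\Delta_j\mathbf 1_{S_j}$, where $\Delta_j\ge0$ and the sets $S_j$ are nested with $|S_j|=j$.

Each entry of $\phi$, and each absolute difference of two entries, is a sum of some of the $\Delta_j$. Dropping the cross terms in their squares gives $\mathcal E(\phi)\ge\sum_j\Delta_j^2c(S_j)$. By Cauchy–Schwarz,
$$\|\phi\|_W^2\le N\Big(\sum_j\Delta_j\Big)^2\le N\,\mathcal E(\phi)\sum_{j=1}^k\frac2{\|j\alpha\|_{\mathbb Z}}.$$
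The points $0,\alpha,\dots,k\alpha$ are $\delta_k$-separated modulo $1$. On either side of $0$, the $i$th nearest of them is at distance at least $i\delta_k$. Hence $\sum_{j\le k}1/\|j\alpha\|_{\mathbb Z}\le2(1+\log k)/\delta_k$, which proves the lemma.

For the corollary, consider the term of Theorem 3.1 with $s=s_j$. Let $k=\min\{n,\lfloor12N/(\kappa s)\rfloor\}$, which is at least $1$ because $s\le N/\kappa$. The lemma gives $\Lambda(12N/(\kappa s))=O(\gamma^{-1}mk^{\nu-1}\log m)$. Moreover,
$$s\,k^{\nu-1}\le(12N/\kappa)\,n^{\nu-2},\qquad k^{\nu-1}\le2m\,n^{\nu-2}.$$
So each of the $O(\log(m/\epsilon))$ terms is $O(\gamma^{-1}m^2n^{\nu-2}\log^2m)$. ∎

### 6.8 Proof of Lemma 4.1

Let $\eta=\kappa q-\ell$, so that $|\eta|=\|q\alpha\|_{\mathbb Z}$. Applying (2.1) to an item $i\in S\setminus\{o\}$ and to $S$ gives
$$\kappa=g_i+rp_{io},\qquad g(S)=\eta+\ell p_{vo}.\tag{6.10}$$
The first identity implies $p_{io}<1/2$, so $g(S)\le\kappa q\theta_o^*$. The second then gives
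$$g(S)\le|\eta|+\frac{\ell\theta_v^*}{\theta_o^*}\le|\eta|+\frac{\kappa\ell q\,\theta_v^*}{g(S)}.$$
Thus $g(S)\le|\eta|+\sqrt{\kappa\ell q\theta_v^*}$. Finally, $c(S)=g(S)+\ell p_{ov}p_{vo}\le2g(S)+|\eta|$. ∎

### 6.9 Proof of Theorem 4.1

We use the following known fact. For all large even orders there are 3-regular graphs whose algebraic connectivity is at least a positive absolute constant. This follows from the isoperimetric bound of Bollobás (1988) and the discrete Cheeger inequality.

**Construction.** Let $q$ be the denominator of $\alpha$, and put $R=4^\nu$ and $\lambda=\lceil\kappa q(1+R)\rceil$. Take a complete binary tree of height $K$ with root $v$, in which every child beats its parent $\lambda$ times. Attach to $v$ a trap $S$ of size $q$ with $r=\lceil2\kappa\rceil$. On the $2^K$ leaves place a 3-regular graph as above, with one win in each direction on each edge. Then $d(\mathbf M)=O(1)$, and $n\le3\cdot2^K$ for large $K$.

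**Connectivity.** Let $\mathcal D$ be the Laplacian form of $\mathbf M$, and let $\phi$ have mean zero on the leaves. Write $X_{\rm leaf}$ and $X_{\rm int}$ for the sums of $\phi_i^2$ over the leaves and over the internal vertices of the tree. The graph on the leaves gives $X_{\rm leaf}=O(\mathcal D(\phi))$.

For a parent $i$ and a child $j$ we have $\phi_i^2\le\frac32\phi_j^2+3(\phi_i-\phi_j)^2$. Averaging over the two children and summing over $i$,
$$X_{\rm int}\le\tfrac34(X_{\rm int}+X_{\rm leaf})+\tfrac32\mathcal D(\phi).$$
So $X_{\rm int}=O(\mathcal D(\phi))$. The $q$ items of the trap are within distance two of $v$, and therefore $\sum_i\phi_i^2=O(\mathcal D(\phi))$. Every vector can be shifted to have mean zero on the leaves, so $a(\mathbf M)=\Omega(1)$.

**The estimate.** Without the comparisons between leaves, symmetry and uniqueness show that $\theta^*$ takes a single value $y_k$ on level $k$. At this point the comparisons between leaves contribute zero to the gradient, so adding them does not change $\theta^*$.

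Apply (2.1) to the union of $S$ and levels $0,\dots,k-1$. This set has $q+2^k-1\le q2^k$ items, so
$$2^k\lambda\,\frac{y_{k-1}}{y_{k-1}+y_k}\le\kappa q2^k.$$
Hence $y_k\ge Ry_{k-1}$. Since $y_K\le n/2^K\le3$, we obtain $\theta_v^*\le3R^{-K}$.

By Lemma 4.1, $g(S)\le c(S)=O(\sqrt{\theta_v^*})$, which tends to $0$. In particular $\max_i\theta_i^*\le3$. By (6.10) with $\eta=0$, we have $\theta_o^*/\theta_v^*\to\infty$ and $p_{io}\to\kappa/r$ for the other members of $S$. So $v$ is the weakest item for large $K$, and $e^{-\omega}=\theta_v^*=O(n^{-2\nu})$.

Finally, $h\le(\kappa+d(\mathbf M))\|w^*\|_1/N=O(1)$ by Lemma 2.1(b). Theorem 3.2 gives $T=\Omega(1/c(S))=\Omega(e^{\omega/2})$. ∎

### 6.10 Proof of Theorem 4.2

The upper bound is Corollary 3.2. For the lower bound, let $q$ be the denominator of $\alpha$. Take a path $v_0,\dots,v_K$ in which $v_k$ beats $v_{k-1}$ exactly
$$\lambda_k=\lceil\kappa(q+k+\sigma K)\rceil$$
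times. Attach to $v_0$ a trap $S$ of size $q$ with $r=\lceil2\kappa\rceil$.

There are $n=q+K+1$ items and $\kappa(\sigma+\frac12)K^2+O(K)$ comparisons. Choose the largest $K$ for which the number of comparisons is at most $m$. Then
$$\Gamma:=\frac K2(1+\log\sigma)=\frac{K(\sigma+1/2)}{\sigma}=\zeta\sqrt{m/\kappa}+O(1).$$
We must show that $T\ge e^\Gamma K^{-O(1)}$, and we may assume that $K$ is large.

Let $y_k=\theta^*_{v_k}$, $S_k=S\cup\{v_0,\dots,v_{k-1}\}$ and $\xi_k=\theta^*(S_k)/(q+k)$. By (2.1),
$$\lambda_k\frac{y_{k-1}}{y_{k-1}+y_k}=\kappa(q+k)(1-\xi_k).\tag{6.11}$$
Thus $y_k/y_{k-1}\ge\sigma K/(q+k)\ge7/2$. Since $y_K\le n$, Stirling's formula gives $y_0\le e^{-2\Gamma}K^{O(1)}$. By Lemma 4.1,
$$c(S)\le e^{-\Gamma}K^{O(1)}.\tag{6.12}$$
Theorem 3.2 now settles the classic algorithm. For the accelerated algorithm, its factor $e^{-h}$ would lose the constant $\zeta$, so we work directly with (6.8).

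**Step 1: $h\le\Gamma-K/4+O(\log K)$.** With $j=K-k$, the geometric growth of the $y_k$ gives
$$\xi_k\le\frac25\left(\frac27\right)^j\left(1+\frac{j+1}{q+k}\right)+\frac{c(S)}\kappa.$$
Hence $\xi_k\le1/2$ and $\sum_k\xi_k=O(1)$. By (6.11),
$$\log\frac{y_k}{y_{k-1}}=\log\frac{\sigma K}{q+k}+O(\xi_k+1/K).$$
The score $y_K$ is the largest one, so $y_K\ge1$. Therefore
$$\frac1K\sum_{k=1}^K(-\log y_k)\le\frac1K\sum_{k=1}^Kk\log\frac{\sigma K}k+O(1)=K\left(\frac{\log\sigma}2+\frac14\right)+O(\log K).$$
The right side equals $\Gamma-K/4+O(\log K)$.

For $k\ge1$ the weights $W_{v_k}=\kappa+\lambda_k$ are nondecreasing, while $-\log y_k$ is decreasing. By Chebyshev's sum inequality, the weighted average obeys the same bound. The remaining $q+1$ items have total weight $O(1)$. Since $N=\Theta(K^2)$, and $\omega=O(K)$ by Lemma 3.2, they change the average by $O(1/K)$.

**Step 2: $A_t\ge h-1$ for all $t\ge K^{14}$.** By (6.5), there is $t_0<K^{14}$ with $\|\nabla f(w^{t_0})\|_1^2\le2N^2/K^{14}$. Convexity and $\|w^{t_0}-w^*\|_\infty\le L=O(K)$ give
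$$f(w^{t_0})-f(w^*)=O(K^{-4}).$$

Put $u=\log x^{t_0}$ and $z_k=u_{v_k}-u_{v_{k-1}}$. Since $\nabla f(w^*)=0$, the gap above is the sum of the Bregman divergences of the convex terms of $f$, and each of these is nonnegative. The second derivative of $\log(1+e^z)$ changes by a factor of at most $e^{|z|}$ over a distance $|z|$. The term for the pair $\{v_{k-1},v_k\}$ therefore contributes at least
$$c_{v_{k-1}v_k}\big(|z_k|-1+e^{-|z_k|}\big).$$
By (6.11), $c_{v_{k-1}v_k}\ge\kappa/2$. Hence $|z_k|=O(K^{-2})$, and $u$ varies by $O(1/K)$ along the path.

By (6.6), the $W$-weighted mean of $u$ is at least $h$. The trap has weight $O(1)$, and $\|u\|_\infty\le\omega=O(K)$. It follows that $u\ge h-O(1/K)$ on the path.

On the trap, (6.7) and (6.12) give $V_{t_0}\le c(S)(1+nt_0)/\kappa\le e^{-\Gamma}K^{O(1)}$. So for $i\in S$ we have $u_i\ge\Gamma-O(\log K)\ge h$, by Step 1. Thus $A_{t_0}\ge h-1$, and $A_t$ is nondecreasing.

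**Step 3.** In (6.8), use $A_T\le h+1$ and $W(S)\ge\kappa$. Bound $e^{-A_t}$ by $n$ for $t<K^{14}$ and by $e^{1-h}$ afterwards. This gives
$$e^{-1/2}\le\frac{e^{h+1}c(S)(1+nK^{14})}\kappa+\frac{e^2\,T\,c(S)}\kappa.$$
By Step 1 and (6.12), the first term is at most $e^{-K/4}K^{O(1)}$, which tends to $0$. Hence $T=\Omega(1/c(S))\ge e^\Gamma K^{-O(1)}$. ∎

### 6.11 Proof of Theorem 4.3

If $\nu>\mu(\alpha)$, then some $\gamma>0$ satisfies $\|k\alpha\|_{\mathbb Z}\ge\gamma k^{1-\nu}$ for all $k\ge1$. By Corollary 3.3, the limit superior is at most $\mu(\alpha)$. Both lower bounds follow from the next claim.

**Claim.** Fix $\nu\ge2$. If $Q$ is a large integer and some $1\le q\le Q$ satisfies $\|q\alpha\|_{\mathbb Z}\le Q^{1-\nu}$, then there is a data set with $O(Q\log^3Q)$ comparisons and $T=\Omega(Q^\nu)$.

By Dirichlet's theorem, the claim applies with $\nu=2$ to every large $Q$. This gives $T_\alpha(m)=\Omega(m^2/\log^6m)$. For $2\le\nu<\mu(\alpha)$, it applies with $q=Q$ for infinitely many $Q$, so the limit superior is at least $\nu$.

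**Construction.** Since $\alpha$ is irrational, $q\to\infty$ as $Q\to\infty$. We may thus assume $q\ge2$ and $\kappa q\ge1$. Put $K=\lceil2\nu\log_2Q\rceil$ and $D=\lceil\log^3Q\rceil$. The data consist of three parts:

- A path $v_0,\dots,v_K$, in which $v_k$ beats $v_{k-1}$ exactly $\lceil3\kappa(q+K)\rceil$ times.
- A trap $S$ of size $q$ attached to $v_0$, with $r=\lceil2\kappa\rceil\lceil Q/q\rceil$.
- $Q$ further items, each with $D$ wins and $D$ losses against $v_K$.

There are $n\le3Q$ items and $O(Q\log^3Q)$ comparisons. Also $Q/2\le W(S)=O(Q)$.

**The estimate.** Let $y_k=\theta_{v_k}^*$. Applying (2.1) to $S\cup\{v_0,\dots,v_{k-1}\}$ gives $y_k\ge2y_{k-1}$. By symmetry, the $Q$ further items share one score $z\le n/Q\le3$, and
$$\kappa(1-z)=D\,\frac{z-y_K}{z+y_K}.$$
Hence $z/y_K\to1$. For large $Q$ we get $y_K\le4$, $\sum_ky_k\le8$ and $y_0\le4Q^{-2\nu}$. By Lemma 4.1,
$$c(S)=O(Q^{1-\nu}).$$
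In particular, $\theta^*(S)\le1$ and $\max_i\theta_i^*\le4$. Since the scores sum to $n$, we have $Qz\ge n-9\ge Q$. So $z\ge1$ and $y_K\ge1/2$.

The vector $\theta^*$ takes at most $K+4$ distinct values. By Lemma 2.1(c), $\omega\le(K+3)\log(N/\kappa)=O(\log^2Q)$. The trap and $v_0,\dots,v_{K-1}$ have total weight $O(Q\log Q)$. All other items have score at least $1/2$, and $N\ge2QD$. Therefore
$$h\le\log2+\frac{O(Q\log Q)\cdot O(\log^2Q)}{2QD}=O(1).$$
Theorem 3.2 gives $T=\Omega(W(S)/c(S))=\Omega(Q^\nu)$. ∎

### 6.12 Proof of Lemma 4.2

Let $\|u\|_\infty\le1/4$. On the segment from $w^*$ to $w^*+u$, each coefficient of the Hessian form stays within a factor $e^{1/2}$ of its value at $w^*$. Hence
$$\tfrac12e^{-1/2}\mathcal E(u)\le f(w^*+u)-f(w^*)\le\tfrac12e^{1/2}\mathcal E(u)\le N\|u\|_\infty^2.$$
The upper bound proves the first assertion.

Let $\gamma_0=\kappa/(1+\sqrt{d(\mathbf M)/\kappa}\,e^{\omega/2})$. By Lemma 3.1, the gap exceeds $\gamma_0/64$ when $\|u\|_\infty=1/4$. By convexity, the same holds when $\|u\|_\infty>1/4$. Thus $T^f(\epsilon_0)\ge T$ for $\epsilon_0=\min\{1/e,\gamma_0/64\}$, and $\log(1/\epsilon_0)=O(\omega+\log m)$. ∎

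## References

Bollobás B (1988) The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9:241–244.

Bugeaud Y (2004) *Approximation by Algebraic Numbers*. Cambridge University Press.

Caron F, Doucet A (2012) Efficient Bayesian inference for generalized Bradley–Terry models. *Journal of Computational and Graphical Statistics* 21:174–196.

Dantzig GB (1963) *Linear Programming and Extensions*. Princeton University Press.

Goel S, Montenegro R, Tetali P (2006) Mixing time bounds via the spectral profile. *Electronic Journal of Probability* 11:1–26.

Han R, Lu D, Xu Y (2026) Convergence analysis of a family of Zermelo-type iterations for the Bradley–Terry model. arXiv:2607.22221.

He K (2026) Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.

Hunter DR (2004) MM algorithms for generalized Bradley–Terry models. *Annals of Statistics* 32:384–406.

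Kalantari B, Khachiyan L (1993) On the rate of convergence of deterministic and randomized RAS matrix scaling algorithms. *Operations Research Letters* 14:237–244.

Kalantari B, Lari I, Ricca F, Simeone B (2008) On the complexity of general matrix scaling and entropy minimization via the RAS algorithm. *Mathematical Programming* 112:371–401.

Nash-Williams CStJA (1959) Random walk and electric currents in networks. *Proceedings of the Cambridge Philosophical Society* 55:181–194.

Qu Z, Galichon A, Gao W, Ugander J (2023) On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.

Shah R (2024) Achieving the highest possible Elo rating. *Fun with Algorithms (FUN 2024)*, LIPIcs 291, Article 29.

Vojnovic M, Yun S-Y, Zhou K (2019) Accelerated MM algorithms for ranking scores inference from comparison data. arXiv:1901.00150.

Wang G (2026) Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case. arXiv:2604.26265.

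Zermelo E (1929) Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 29:436–460.
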